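# THE EXACT DEGREE–SAMPLE THRESHOLD FOR NOISY POLYNOMIAL SINGLE-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $Y=f(u\cdot X)+sG$, with $X$ standard Gaussian in $\mathbb R^D$, Gaussian noise $G$, and an unknown unit vector $u$. The link $f$ is a known fixed normalized polynomial of Hermite rank at least three, and the known noise level $s$ lies between two positive powers of $D$. We study predictors of degree at most $L$ in the labels, with arbitrary measurable dependence on the design and query. For $\log D\ll L\le D^{1-c_0}$, with fixed $c_0>0$, we determine their sample threshold $N_*$ with its leading constant. Minimax risk tends to one below $(1-\epsilon)N_*$ and to zero above $(1+\epsilon)N_*$. The threshold solves $L=\inf_{s'>s}\Delta_{s'}/(2\log(s'/s))$, where $\Delta_{s'}$ is the barrier height of an explicit one-variable potential at noise level $s'$. Earlier work gave the sample exponent at low degree. For the cubic Hermite link, within the range above, $N_*\sim Ds^4/(18+18\sqrt3)$ when $L\ll D/s^4$, and $N_*\sim(\mathrm eD^3s^4/(27L))^{1/2}$ when $L\gg D/s^4$. The general formula is also exact between these regimes.

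## 1 INTRODUCTION

For each fixed polynomial link of Hermite rank at least three, with Gaussian design and polynomially growing Gaussian noise, we find the sample size needed at label degree $L$, up to a factor $1+o(1)$. The degree may lie anywhere in the range $\log D\ll L\le D^{1-c_0}$. At that sample size the risk falls from one to zero.

Write $h_q=\mathrm{He}_q/\sqrt{q!}$. The link and the $N$ independent observations are

$$f=\sum_{q=p}^Pc_qh_q,\qquad Y_i=f(u\cdot X_i)+sG_i,\qquad \|u\|=1. \tag{1}$$

Here $p\ge3$, $c_p\ne0$ and $\sum_qc_q^2=1$. The inputs have the standard Gaussian law $\gamma_D$, and the $G_i$ are independent standard Gaussians. The task is to predict $f(u\cdot x)$ at a fresh $x\sim\gamma_D$.

Anonymous (2026) found the low-degree sample exponent $B_f(a)$ of this problem at $s=D^a$. That theorem leaves a factor $D^\eta$ on each side of the threshold, and its lower bound stops at a small power of $D$ in the degree. We remove the factor and determine how the threshold moves with the degree.

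Take $f=h_3$ and $s=D^{1/8}$. At $N=\lceil D^{21/16}\rceil$, Corollary G.3 of that paper excludes label degree $D^{1/1792}$. We show that the critical degree is $(1+o(1))(\mathrm e/27)D^{7/8}$. For $\log D\ll L\ll D^{1/2}$, the known exponent $3/2$ becomes the threshold $D^{3/2}/(18+18\sqrt3)$. The order-two signal alone would give $D^{3/2}/18$. The further factor $1+\sqrt3$ comes from using orders one, two and three together.

### 1.1 Prior bounds and what is added here

Anonymous (2026, Corollary Q.4 and Proposition Q.5) is the closest work. We take from it the prediction class, the moment indices, the projection onto query chaoses, and the use of a fresh tensor in the last step. Its transformed-label statistics descend from Damian et al. (2024). The index $m_2$ below is the noise-sensitivity exponent of Defilippis et al. (2026). Its lower bound uses the cumulants of Schramm and Wein (2022), whereas ours uses integration by parts.

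Tsirkas et al. (2026) relate low-degree estimation to monotonicity of the annealed Franz–Parisi potential, following the detection results of Bandeira et al. (2022). They treat Gaussian additive models under a cumulant condition, at polylogarithmic degree and up to polylogarithmic factors. Our potential is the small-overlap form of the annealed potential for (1). We show that its barrier height determines the exact threshold.

Kunisky et al. (2024) and Fu and Sohn (2026) prove estimation lower bounds for tensor PCA with the expected dependence on degree, up to constants and in restricted degree ranges. Li (2025) gives estimators matching this dependence up to logarithms. Subexponential algorithms with this order of tradeoff appear in Wein et al. (2019). Fu and Sohn also obtain a sharp degree-independent threshold for sparse tensor PCA, and they use conditioning to remove rare events from estimation lower bounds. In (1), several tensor orders interact, and the constant depends on all of them and on $L$.

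Fu et al. (2026), extending Sohn and Wein (2026), show under a stability condition that degree $o(D)$ cannot improve on approximate message passing in the $D$-dimensional spiked Wigner model. Their certificate follows a graph exploration, as does our recursion. Their theorem does not locate the degree at which the barrier is crossed.

## 2 PREDICTION CLASS AND MAIN RESULT

The class $\mathcal P_L$ consists of predictors

$$\widehat f(x)=\sum_{|\alpha|\le L}a_\alpha(X_1,\dots,X_N,x,\xi)\,Y^\alpha,$$

where $\xi$ is an independent seed and the coefficients are jointly measurable. They may depend on every parameter except $u$. Put

$$\mathcal R_f(D,N,L,s)=\inf_{\widehat f\in\mathcal P_L}\ \sup_{\|u\|=1}\mathbb E\big(\widehat f(x)-f(u\cdot x)\big)^2 .$$

For $Z\sim\mathcal N(0,1)$ and $j,m\ge1$, let $b_{jm}=\mathbb E[h_j(Z)f(Z)^m]/\sqrt{m!}$. Define

$$m_j=\min\{m:b_{jm}\ne0\},\qquad \mathcal J=\{j\le p:m_j<\infty\},\qquad \lambda_j^2=b_{jm_j}^2s^{-2m_j}.$$

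Orthogonality gives $m_p=1$ and $m_j\ge2$ for $j<p$. Also $2\in\mathcal J$ (Anonymous, 2026, Lemma Q.1). For real $N>0$ and $0<z\le1$, set

$$\Psi_z(\rho)=\sum_{j\in\mathcal J}z^{m_j}\lambda_j^2\rho^j,\qquad V_z(\rho)=\frac{D\rho^2}2-N\Psi_z(\rho),\qquad \Delta(z)=\int_0^\infty V_z'(\rho)_+\,d\rho .$$

Thus $\Delta(z)$ is the barrier height of the potential at noise level $s/\sqrt z$. Define

$$L_*(N)=\inf_{0<z<1}\frac{\Delta(z)}{\log(1/z)}, \tag{2}$$

and let $N_*=N_*(D,s,L)$ solve $L_*(N_*)=L$. Lemma 3.1 shows that there is exactly one solution.

**Theorem 2.1.** *Fix a link (1) and $c_0,\epsilon\in(0,1)$. Let $D\to\infty$ with*

$$D^{c_0}\le s\le D^{1/c_0},\qquad L/\log D\to\infty,\qquad L\le D^{1-c_0}. \tag{3}$$

*Then*

$$\mathcal R_f(D,N,L,s)\to1\quad\text{if }N\le(1-\epsilon)N_*, \tag{4}$$

$$\mathcal R_f(D,N,L,s)\to0\quad\text{if }N\ge(1+\epsilon)N_*. \tag{5}$$

*In (5), the predictor can be taken to be a polynomial of total degree at most $(p+1)L$ in the design, labels and query.*

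### 2.1 Proof structure

Appendix A proves (4). For a uniform teacher $U$, it bounds the correlation of $U^{\otimes\ell}$ with a tensor-valued label polynomial. Integration by parts either contracts one tensor index with another or attaches it to a new observation. These two operations are nearly orthogonal, so the resulting recursion loses no constant factor. Rare large values of $f(U\cdot X_i)$ are truncated. When a derivative meets the truncation, we condition on that projection of $U$ and continue on a smaller sphere. The recursion counts multigraphs, and the count gives (2).

Appendix B proves (5) by averaging tensor contractions over random multigraphs. If the barrier degenerates, trees of logarithmic size suffice. Otherwise we use expanding graphs with order $L$ vertices. Their normalization can fluctuate, and a signed combination of graph sizes cancels this fluctuation.

### 2.2 Exponents and constants

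Put $\phi(\rho)=\Psi_1'(\rho)/\rho$ and define the scales

$$N_\infty=\frac D{\inf_{\rho>0}\phi(\rho)},\qquad N_j=\frac L{\mathrm e\,m_j\lambda_j^2}\Big(\frac{\mathrm e\,m_jD}{jL}\Big)^{j/2}\quad(j\in\mathcal J,\ j\ge3).$$

**Corollary 2.2.** *Under (3), $N_*$ has the order of the smallest of these scales. If one scale is of smaller order than all the others, $N_*$ is asymptotic to it. If also $s=D^a$ and $L=D^{\delta+o(1)}$, then $N_*=D^{B_f(a,\delta)+o(1)}$, where*

$$B_f(a,\delta)=\min\Big\{1+C_*a,\ \min_{j\in\mathcal J,\,j\ge3}\Big[\frac j2-\frac{j-2}2\,\delta+2m_ja\Big]\Big\},$$

$$C_*=2\min\Big\{m_2,\ \min_{j\in\mathcal J,\,j\ge3}\frac{(j-2)m_1+m_j}{j-1}\Big\}.$$

The value $B_f(a,0)$ is the exponent of Anonymous (2026). As $\delta\uparrow1$, the exponent decreases to the unrestricted value $1+2a$ found there.

For $h_3$, Proposition F.3 of that paper gives $(\lambda_1^2,\lambda_2^2,\lambda_3^2)=(81s^{-6},9s^{-4},s^{-2})$. Hence

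$$N_\infty=\frac{Ds^4}{18+18\sqrt3},\qquad N_3=\Big(\frac{\mathrm eD^3s^4}{27L}\Big)^{1/2}.$$

These scales are comparable when $L\asymp D/s^4$. There the threshold is obtained from (2) with

$$\Delta(z)=\frac{Dz^2}{s^4}\cdot\frac{[(1-18\alpha)^2-972\alpha^2]^{3/2}}{54\alpha^2},\qquad \alpha=\frac{Nz^2}{Ds^4},\qquad N<N_\infty .$$

## 3 THE POTENTIAL AND ITS SCALES

From now on (3) holds and $D$ is large. Positive constants $c,C$ may depend on $f,c_0,\epsilon$ and may change between occurrences.

**Lemma 3.1.**

*(a) The set $\{\rho>0:V_z'(\rho)>0\}$ is empty or a bounded interval $(\rho_-(z),\rho_+(z))$. Its endpoints solve $\rho V_z'(\rho)=0$ and are continuous in $z$. The interval widens as $z$ decreases, $\rho_+\to\infty$ as $z\to0$, and $\rho_-\le Cs^{-2/(p-1)}$.*

*(b) The number $N_*$ exists and is unique. At $N=N_*$, some $z\in(0,1)$ satisfies*

$$\Delta(z)=L\log(1/z),\qquad N\sum_jm_jz^{m_j}\lambda_j^2(\rho_+^j-\rho_-^j)=L. \tag{6}$$

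*(c) With $\rho_L=\sqrt{L/D}$, we have $N_*\asymp N_0:=D/\inf_{\rho\ge\rho_L}\phi(\rho)$. In particular $D^{1+c}s^2\le N_*\le D^C$.*

*Proof.* The function $\Psi_z'(\rho)/\rho$ is strictly convex in $\log\rho$, increases with $z$, and tends to infinity with $\rho$. This gives (a), apart from its last bound. If $1\notin\mathcal J$, then $\rho_-=0$. Otherwise $\rho_-$ lies below the minimizer of that function, where $z\lambda_p^2\rho^{p-1}\le z^{m_1}\lambda_1^2$.

If $N\phi(\rho)\le\alpha D$, then $N\Psi_z'(t\rho)\le\alpha zt^{p-1}D\rho$ for $t\ge1$. Therefore

$$\Delta(z)\ge D\rho^2\int_1^\infty(t-\alpha zt^{p-1})_+\,dt. \tag{7}$$

The integral is positive for $\alpha z<1$ and has order $(\alpha z)^{-2/(p-2)}$ as $\alpha z\to0$. Thus $L_*(N)>L$ for $N\le cN_0$. If $N\ge CN_0$, then $V'_{1/\mathrm e}\le0$ beyond $\rho_L$, so $L_*(N)\le L/2$.

By dominated convergence, $\Delta$ is continuous in $(N,z)$. Moreover $-z\Delta'(z)$ equals the left side of the second equation in (6), or zero if $\Delta(z)=0$. Hence $\Delta(1)=0$ implies $L_*=0$. At such points $L_*$ is continuous, being nonnegative and upper semicontinuous.

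If $\Delta(1)>0$, the ratio in (2) diverges at both ends of $(0,1)$, locally uniformly in $N$, by (7). Its infimum is then attained, and is continuous and strictly decreasing in $N$. This proves existence, uniqueness and $N_*\asymp N_0$. Stationarity at the minimizer gives (6).

Finally, $\phi\ge2\lambda_2^2$ and $\phi(D^{-c_0/2})\le Cs^{-2}D^{-c_0/2}$. □

*Proof of Corollary 2.2.* At $N_\infty$ we have $\Delta(1)=0$. If only the order-$j$ term of $\Psi$ is kept, (6) gives $D\rho_+^2=jL/m_j$, $z^{m_j}=\mathrm e^{1-j/2}$ and $N=N_j$. So $N_*$ is at most every scale. The terms of $\phi$ of orders one and two are nonincreasing. For fixed $t\ge1$ and all $\rho$, it follows that

$$\phi(\max\{\rho,t\rho_L\})\le\phi(\rho)+C_tD/\min_jN_j .$$

Taking $t=1$ in Lemma 3.1(c) gives the order of $N_*$.

Suppose $N_\infty$ is of smaller order than the other scales, and let $N=(1-\epsilon)N_\infty$. The last display supplies $\rho\ge t\rho_L$ with $N\phi(\rho)\le(1-\epsilon/2)D$. For large $t$, (7) gives $L_*(N)>L$.

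Suppose instead that $N_j$ is of smaller order, and let $N=(1-\epsilon)N_j$. Every coefficient of $N\Psi_1(x\rho_L)/L$ except that of $x^j$ tends to zero. For orders one and two, this follows from $N\inf\phi/D\to0$. Thus $\Delta/L$ converges to its one-term value uniformly on compact subsets of $(0,1]$, while (7) excludes small $z$. Hence $L_*(N)/L\to(1-\epsilon)^{-2/(j-2)}>1$.

Balancing the decreasing term of $\phi$ against each increasing term gives $N_\infty\asymp Ds^{C_*}$, and the exponent follows. □

The theorem concerns degree and makes no claim about running time. Its upper bound uses known $s$, Gaussian noise and $L\gg\log D$. Anonymous (2026) needs none of these three conditions when a polynomial sample margin is available. We do not determine the risk inside the window $N=(1+o(1))N_*$.

## A LOWER BOUND FOR LABEL-POLYNOMIAL PREDICTION

Let $H_j(x)$ be the normalized Hermite tensor. It satisfies $\langle H_j(x),u^{\otimes j}\rangle=h_j(u\cdot x)$ for unit $u$, and its second-moment operator is the projection $\Pi_j$ onto symmetric tensors. Tensor norms are Frobenius norms. We write $x\cdot g$ for contraction of a vector with the first index of $g$, and $\mathrm{tr}_{1a}$ for contraction of indices $1$ and $a$.

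In this appendix $N\le\bar N:=(1-\epsilon)N_*$, and the teacher $U$ is uniform on the sphere. A quantity is *negligible* if it is $O(D^{-A})$ for every $A$.

### A.1 A truncated experiment

Use the labels $y=Y/s$ and put $R=\log D$. Fix a constant integer $M\ge\max_{\mathcal J}m_j$ with $s^M\ge N_*$, and set $J=PM+2$. Let $Q$ be the standard Gaussian law conditioned on $[-R,R]$, with orthonormal polynomials $\chi_m$. For $m\le M$, the coefficients of $\chi_m-h_m$ are negligible. Define

$$\Lambda(y,t)=\sum_{m=0}^M\frac{\chi_m(y)f(t)^m}{s^m\sqrt{m!}},\qquad\text{so that}\qquad \partial_t\Lambda=\sum_{m=1}^M\sum_{j=1}^{PM}\frac{\sqrt j\,b_{jm}}{s^m}\chi_m(y)h_{j-1}(t). \tag{8}$$

The true label density relative to $\mathcal N(0,1)$ is the first series with $h_m$ in place of $\chi_m$ and $M=\infty$. On $[-R,R]^2$, both are $1+o(1)$ and they differ by $o(1/N_*)$.

Choose a smooth $0\le\vartheta\le1$ supported in $[-R,R]$, equal to one on $[-R+1,R-1]$, with $|\vartheta'|\le2$. Put $\theta=\vartheta^2/\mathbb E\vartheta(Z)^2$. Given $U$, draw independent rows from the probability measure

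$$\nu_U(dx,dy)=\theta(x\cdot U)\,\Lambda(y,x\cdot U)\,\gamma_D(dx)\,Q(dy).$$

The resulting joint law is at most $1+o(1)$ times the true one. It suffices to bound the risk under this law.

Call a collection of inputs *regular* if every matrix formed from at most $L$ of them has operator norm at most $\sqrt D+C\sqrt{L\log D}$. A standard Gaussian $k\times D$ matrix has norm above $\sqrt D+\sqrt k+t$ with probability at most $\mathrm e^{-t^2/2}$. By a union bound, the design is regular with probability $1-o(1)$ under both laws.

### A.2 The correlation recursion

A *type* $\tau$ has an order $j_\tau$, a cost $m_\tau$ and a weight $a_\tau$. For $1\le j\le J$ and $1\le m\le M$, take a type of order $j$, cost $m$ and weight

$$\bar Ns^{-2m}\big(b_{jm}^2+b_{j-1,m}^2+b_{j-2,m}^2\big),$$

where $b_{jm}=0$ for $j\le0$. Add one type of order one, cost zero and weight $a_0=L\log^2D$.

Fix $\eta>0$. Set $F(\ell,k)=0$ for $k<0$. For $k\ge0$, set $F(0,k)=1$ and, when $\ell\ge1$,

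$$F(\ell,k)=\frac{1+\eta}D\Big[(\ell-1)F(\ell-2,k)+\sum_\tau j_\tau a_\tau F(\ell+j_\tau-2,k-m_\tau)\Big]. \tag{9}$$

In particular,

$$F(\ell,k)\ge(a_0/D)F(\ell-1,k)\ge D^{-\ell}. \tag{10}$$

**Proposition A.1.** *Let $\ell\le P$. Let $g$ be a square-integrable function of the data with values in $(\mathbb R^D)^{\otimes\ell}$, of label degree at most $L$, which vanishes unless the design is regular. For large $D$, in the truncated experiment,*

$$\big(\mathbb E\langle g,U^{\otimes\ell}\rangle\big)^2\le F(\ell,L)\,\mathbb E\|g\|^2 .$$

*Proof.* We prove a more general inequality, which is closed under integration by parts. Put $L_0=P+JL$.

**States.** A state consists of the following data.

- A slice $\Sigma=\{u_0+w:w\in E,\ \|w\|^2=1-\|u_0\|^2\}$, where $E$ is a subspace of codimension $n\le L_0$, $u_0\perp E$ and $\|u_0\|<1$.
- Disjoint sets $\mathcal L,\mathcal U\subseteq[N]$ of labeled and unlabeled rows.
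- Integers $\ell\ge0$ and $0\le k\le L$ with $\ell+Jk\le L_0$.
- A square-integrable order-$\ell$ tensor function $g$ of these rows, of label degree at most $k$, vanishing unless their inputs are regular.

In a state, $U$ is uniform on $\Sigma$ and the rows are independent given $U$. Labeled rows have law $\nu_U$, and unlabeled rows have its input marginal. Let $\mathbb E_a$ average input $a$ given $U$, and define

$$\mathsf T=\prod_{a\in\mathcal U}\big(\mathbb E_a+D^{-J}(1-\mathbb E_a)\big),\qquad \|g\|_*^2=\mathbb E\|\mathsf Tg\|^2,\qquad \mathcal E(g)=\mathbb E\langle g,U^{\otimes\ell}\rangle .$$

Since $\mathsf T$ preserves conditional means given $U$, we have $|\mathcal E(g)|\le\|g\|_*$.

Put $\Gamma(\Sigma)=D^n\exp(D\|u_0\|^2/8)$. Let $\mathfrak M$ be the least constant such that, in every state,

$$|\mathcal E(g)|\le\mathfrak M\sqrt{\Gamma(\Sigma)F(\ell,k)}\,\|g\|_*. \tag{11}$$

It is finite by (10). The proposition follows once $\mathfrak M\le1$.

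If $\Gamma F\ge1$, then (11) holds with constant one. Fix any other state. By (10), it has $\ell\ge1$, $n<L_0$ and $D\|u_0\|^2\le8L_0\log D$. Write $\mathsf A$ for the right side of (11). We will show, uniformly over these states, that

$$|\mathcal E(g)|\le\big((1+\eta)^{-1/2}+o(1)\big)\mathsf A. \tag{12}$$

Minimality of $\mathfrak M$ then forces $\mathfrak M\le1$.

**Removing a label.** Put $Z_i=x_i\cdot U$, $\Lambda_i=\Lambda(y_i,Z_i)$ and $\theta_i=\theta(Z_i)$. Primes on $\Lambda_i,\theta_i$ denote derivatives in $Z_i$. For $i\in\mathcal L$ and a tensor function $\varphi$ of order $\ell'$, set

$$\mathsf K_{ijm}\varphi=H_j(x_i)\otimes\int\chi_m(y_i)\varphi\,Q(dy_i).$$

Regard this as a function in the state where row $i$ is unlabeled. The operation lowers label degree by at least $m$, and

$$\mathbb E\big[\langle\varphi,U^{\otimes\ell'}\rangle\chi_m(y_i)h_j(Z_i)/\Lambda_i\big]=\mathcal E(\mathsf K_{ijm}\varphi). \tag{13}$$

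Let $\mathrm{Var}_i$ be variance over $y_i$ given everything else, summed over tensor entries. If $\varphi$ vanishes on irregular inputs, then

$$\sum_{j=0}^J\sum_{m=1}^M\|\mathsf K_{ijm}\varphi\|_*^2\le(1+o(1))\,\mathbb E\,\mathrm{Var}_i(\mathsf T\varphi). \tag{14}$$

Indeed, each summand is at most $\mathbb E\|\mathbb E_i\mathsf K_{ijm}\mathsf T\varphi\|^2+D^{-2J}\mathbb E\|\mathsf K_{ijm}\mathsf T\varphi\|^2$. By Bessel's inequality in $L^2(\gamma_D\otimes Q)$, the first terms sum to at most $\mathbb E\int\theta_i^2\,\mathrm{Var}_Q(\mathsf T\varphi)\,\gamma_D(dx_i)$. Now use $\theta\le1+o(1)$ and $\Lambda=1+o(1)$. The second terms contribute an $o(1)$ fraction, because $\|H_j(x_i)\|^2\le CD^J$ on regular inputs.

**A tensor inequality.** Let $(x_i)_{i\in S}$ be regular, with $|S|\le L$. Every order-$\ell$ tensor $h$ satisfies

$$\sum_{a=2}^\ell\|\mathrm{tr}_{1a}h\|^2+\sum_{i\in S}\|x_i\cdot h\|^2\le(1+o(1))D\|h\|^2. \tag{15}$$

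To see this, let $\pi$ be an orthogonal projection of rank $d$ acting on the first index. The operator $\mathrm{tr}_{1a}\pi\,\mathrm{tr}_{1b}^*$ equals $d$ times the identity if $a=b$. Otherwise it projects and moves one index, so its norm is at most one. Hence $\sum_a\|\mathrm{tr}_{1a}\pi h\|^2\le(d+\ell)\|\pi h\|^2$.

Split $h=h'+h''$ in its first index, along the span of the $x_i$ and its complement. The left side of (15) is at most

$$\big(\sqrt{L+\ell}\,\|h'\|+\sqrt{D+\ell}\,\|h''\|\big)^2+(1+o(1))D\|h'\|^2 .$$

Since $L+\ell=o(D)$, this proves (15).

**Integration by parts.** Let $\mathsf P$ project onto $E$. Put $w=\mathsf PU$ and $r^2=1-\|u_0\|^2$. For smooth $\varphi$, the divergence theorem on $\Sigma$ gives

$$(D-n-1)\,\mathbb E[w\varphi(U)]=\mathbb E[(r^2\mathsf P-ww^\top)\nabla\varphi(U)].$$

Write $\mathsf P_a$ for the action on index $a$, and put $\bar g=\mathsf P_1g$. Split the first factor $U$ as $u_0+w$. Apply the identity at fixed data, including the row densities in $\varphi$, and integrate over the data. The scores are square integrable, so Fubini's theorem applies. We obtain

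$$\mathcal E(g)=\mathcal E(u_0\cdot g)+\frac{r^2I_1-I_2-I_3+I_4}{D-n-1}, \tag{16}$$

where

$$\begin{aligned}
I_1&=\sum_{a\ge2}\mathcal E(\mathrm{tr}_{1a}\bar g)+\sum_{i\in\mathcal L}\mathbb E\big[\langle x_i\cdot\bar g,U^{\otimes(\ell-1)}\rangle\Lambda_i'/\Lambda_i\big],\\
I_2&=\sum_{a\ge2}\mathcal E(\mathsf P_a\bar g),\qquad I_3=\sum_{i\in\mathcal L}\mathbb E\big[\langle\bar g,U^{\otimes\ell}\rangle(w\cdot x_i)\Lambda_i'/\Lambda_i\big],\\
I_4&=\sum_{i\in\mathcal L\cup\mathcal U}\mathbb E\big[\big(r^2\langle x_i\cdot\bar g,U^{\otimes(\ell-1)}\rangle-(w\cdot x_i)\langle\bar g,U^{\otimes\ell}\rangle\big)\theta_i'/\theta_i\big].
\end{aligned}$$

By (10) and (11), $|\mathcal E(u_0\cdot g)|\le(D\|u_0\|^2/a_0)^{1/2}\mathsf A=o(\mathsf A)$. Also $|I_2|\le\ell\mathsf A=o(D\mathsf A)$.

**The main term.** Given $U$ and the inputs, take the Hoeffding decomposition $\mathsf T\bar g=\sum_Sg_S$ in the independent labels. Only sets with $|S|\le L$ occur, and $\mathrm{Var}_i$ retains exactly those containing $i$. Equations (14) and (15) give

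$$\sum_a\|\mathrm{tr}_{1a}\bar g\|_*^2+\sum_{i,j,m}\|\mathsf K_{i,j-1,m}(x_i\cdot\bar g)\|_*^2\le(1+o(1))D\|g\|_*^2 .$$

By (8) and (13), the row sum in $I_1$ equals

$$\sum_{i,j,m}\sqrt j\,b_{jm}s^{-m}\,\mathcal E\big(\mathsf K_{i,j-1,m}(x_i\cdot\bar g)\big).$$

These tensors have order $\ell+j-2$ and label degree at most $k-m$. Apply (11) to each term of $I_1$, followed by Cauchy–Schwarz and (9). The result is

$$|I_1|\le\big((1+\eta)^{-1/2}+o(1)\big)D\mathsf A .$$

**The radial term.** In $I_3$, use $w\cdot x_i=Z_i-u_0\cdot x_i$ and $th_{j-1}=\sqrt j\,h_j+\sqrt{j-1}\,h_{j-2}$. This expresses $I_3$ through $\mathcal E$ applied to

$$\mathsf K_{ijm}\bar g,\qquad \mathsf K_{i,j-2,m}\bar g,\qquad \mathsf K_{i,j-1,m}\big((u_0\cdot x_i)\bar g\big),$$

with coefficients $O(|b_{jm}|s^{-m})$. These terms correspond to the types of orders $j+2$, $j$ and $j+1$ in (9). By (14) and regularity, their squared norms sum to at most $C(L+D\|u_0\|^2)\|g\|_*^2$. The same Cauchy–Schwarz step gives $|I_3|\le C\sqrt{DL\log D}\,\mathsf A=o(D\mathsf A)$.

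**The truncation term.** In summand $i$ of $I_4$, condition on row $i$ and on $Z_i$. That row's density depends on $U$ only through $Z_i$. Thus $U$ becomes uniform on a slice $\Sigma'$ of codimension $n+1$, with

$$\Gamma(\Sigma')=D\,\mathrm e^{Dv^2/8}\,\Gamma(\Sigma),\qquad v=w\cdot\mathsf Px_i/\|\mathsf Px_i\| .$$

Apply (11) on $\Sigma'$ with row $i$ deleted, and use (10). The squared conditional norm of $\bar g$ has mean at most $D^{2J}\|g\|_*^2$, since at most one factor of $\mathsf T$ was removed. Also $\|x_i\|^2\le2D$ wherever $\bar g\ne0$. Cauchy–Schwarz bounds the summand by

$$D^C\mathsf A\,\Big(\mathbb E_0\big[\mathbf 1_{\{|Z_i|\ge R-1\}}\mathrm e^{Dv^2/8}\big]\Big)^{1/2}.$$

Under $\mathbb E_0$, the input $x_i\sim\gamma_D$ is independent of $U$; we used $\theta'^2/\theta\le C\mathbf 1_{\{|t|\ge R-1\}}$. The even moments of $v$ are at most those of $\mathcal N(0,1/(D-n))$, so $\mathbb E_0\mathrm e^{Dv^2/4}\le2$. Since $Z_i$ is standard Gaussian, another use of Cauchy–Schwarz shows that the displayed expectation is negligible. As $N\le D^C$, we have $I_4=o(\mathsf A)$.

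Substitution in (16) proves (12). □

### A.3 Counting the terms of the recursion

**Proposition A.2.** *If $\eta>0$ is small enough in terms of $\epsilon$ and $J$, then $F(\ell,L)\to0$ for $1\le\ell\le P$.*

*Proof.* Take $k_\tau$ vertices of type $\tau$, each with $j_\tau$ half-edges, and $\ell$ further half-edges called roots. The number of half-edges is $n=\ell+\sum j_\tau k_\tau$, which we may assume even. The total weight of all pairings is

$$\Omega_\ell(\mathbf k)=\mu(n)\prod_\tau\frac{a_\tau^{k_\tau}}{k_\tau!},\qquad \mu(n)=\frac{(n-1)!!}{D^{n/2}}\asymp\Big(\frac n{\mathrm eD}\Big)^{n/2}.$$

Let $W_\ell(\mathbf k)$ be the part of this weight from pairings in which every component contains a root. Exposing the partner of the first root gives recursion (9). Consequently

$$F(\ell,L)=\sum_{\mathbf k:\ \sum m_\tau k_\tau\le L}(1+\eta)^{n/2}W_\ell(\mathbf k). \tag{17}$$

Adding components without roots gives, for any count vector $\mathbf n$ and any nonnegative type weights,

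$$W_\ell(\mathbf k)\,\Omega_0(\mathbf n)\le\Omega_\ell(\mathbf k+\mathbf n). \tag{18}$$

This is the familiar device of placing a connected graph inside a larger unrestricted one (Coja-Oghlan et al., 2007). Two vertices of cost zero cannot be paired in $W_\ell$, so only $n\le2L_0$ contributes to (17).

In the rest of the proof, $V_z$, $\Delta$ and $\rho_\pm$ are evaluated at $N_*$. Thus $\Delta(z)\ge L\log(1/z)$ for all $z$. Fix $z_0<1$ with $z_0^M\ge1-\epsilon/2$, and put

$$\rho_*=\max\big\{\rho_-(z_0),\ \rho_L\sqrt{\log(1/z_0)}\big\}.$$

Then $\rho_*\to0$. Also $\rho_*\le\rho_+(z_0)$, because $\Delta\le D\rho_+^2/2$. Therefore

$$\bar N\Psi_1'(\rho_*)\le(1-\epsilon/2)N_*\Psi_{z_0}'(\rho_*)\le(1-\epsilon/2)D\rho_*. \tag{19}$$

For each $j\in\mathcal J$, split off a *main* type of order $j$, cost $m_j$ and weight $\bar N\lambda_j^2$. This leaves $F$ unchanged. For $\rho\le C\rho_*$, the definition of $m_j$ and (19) show that the remaining types satisfy

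$$\sum_{\tau\text{ not main}}j_\tau a_\tau\rho^{j_\tau}\le C(\rho+s^{-2})\bar N\Psi_1(\rho)+a_0\rho=o(D\rho_*^2). \tag{20}$$

**Small pairings.** Consider the terms with $n\le\epsilon D\rho_*^2/4$, and drop the cost restriction. Their sum obeys (9) with a half-edge allowance that decreases by two at each step. For $\eta\le\epsilon/8$, equations (19) and (20) give

$$\frac{1+\eta}{D\rho_*^2}\Big[\frac{\epsilon D\rho_*^2}4+\sum_\tau j_\tau a_\tau\rho_*^{j_\tau}\Big]\le1 .$$

Induction on the allowance, for all numbers of roots, bounds this sum by $\rho_*^\ell=o(1)$.

**Large pairings.** Now suppose $\epsilon D\rho_*^2/4<n\le2L_0$. Then $n\asymp L\asymp D\rho_*^2$. If $D(\rho_+^2-\rho_-^2)\ge n$ at $z_0$, put $z=z_0$. Otherwise Lemma 3.1(a) supplies $z<z_0$ at which equality holds. Set $\rho_1=\rho_-(z)$ and $\rho_2^2=\rho_1^2+n/D$, so that $\rho_2\le C\rho_*$.

In the first case $V_z(\rho_2)\ge V_z(\rho_1)$. In the second their difference is $\Delta(z)$. Both cases give

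$$(z_0/z)^L\exp\big(V_z(\rho_1)-V_z(\rho_2)\big)\le1. \tag{21}$$

Give the main types the new weights $a_j'=N_*z^{m_j}\lambda_j^2$, and divide the other weights by $1-\epsilon/2$. Primes denote these weights. Under the cost restriction,

$$W_\ell(\mathbf k)\le(1-\epsilon/2)^{\sum k_\tau}(z_0/z)^LW_\ell'(\mathbf k).$$

Let $\mathbf n$ have entry $2\lfloor a_j'\rho_1^j/2\rfloor$ at each main type and zero elsewhere. It has $D\rho_1^2+O(1)$ half-edges, since $\rho_1V_z'(\rho_1)=0$. Stirling's formula gives

$$\Omega_0'(\mathbf n)=\exp\big(-V_z(\rho_1)+O(\log D)\big).$$

The roots and $\mathbf k+\mathbf n$ together have $n'=D\rho_2^2+O(1)$ half-edges. Using $t^k/k!\le\mathrm e^t$ and (20),

$$\Omega_\ell'(\mathbf k+\mathbf n)\le\rho_2^{-n'}\mu(n')\exp\Big(\sum_\tau a_\tau'\rho_2^{j_\tau}\Big)=\exp\big(-V_z(\rho_2)+o(L)\big).$$

By (18) and (21), the corresponding term of (17) is at most

$$(1+\eta)^{n/2}(1-\epsilon/2)^{(n-\ell)/J}\mathrm e^{o(L)}\le\mathrm e^{-cL}$$

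for small $\eta$. There are only $L^{O(1)}$ count vectors. □

### A.4 The risk bound

*Proof of (4).* We may fix the seed and assume finite prior risk. At each design, the Gram matrix of the label monomials is positive definite. Hence every coefficient belongs to $L^2(\gamma_D)$ in the query, for almost every design.

Let $g_q=\mathbb E_x[\widehat f(x)H_q(x)]$ on regular designs, and let $g_q=0$ otherwise. Bessel's inequality and Proposition A.1 bound the truncated risk below by

$$\mathbb P(\text{regular})+\sum_{q=p}^P\big(\mathbb E\|g_q\|^2-2c_q\mathbb E\langle g_q,U^{\otimes q}\rangle\big)\ge1-o(1)-\sum_qc_q^2F(q,L).$$

This tends to one by Proposition A.2. Section A.1 transfers the bound to the true prior risk, which is at most the worst-teacher risk. □

## B POLYNOMIAL PREDICTORS AT THE THRESHOLD

Assume $N\ge(1+\epsilon)N_*$. The first $N'=\lceil(1+\epsilon/2)N_*\rceil$ rows are used in the following estimate. All bounds are uniform in $u$.

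**Proposition B.1.** *Fix an even $\ell\ge2$. Every subsequence of dimensions has a further subsequence on which there is an order-$\ell$ tensor polynomial $\Phi$ of these rows satisfying*

$$\mathbb E\langle\Phi,u^{\otimes\ell}\rangle\to1,\qquad \mathrm{Var}\langle\Phi,u^{\otimes\ell}\rangle\to0,\qquad \mathbb E\|\Phi\|^2\le D^{o(1)}.$$

*Its label degree is at most $(1-c)L$, and its total degree is at most $(p+1)(1-c)L$.*

Sections B.1–B.6 prove this proposition. Constants may also depend on $\ell$ and on the subsequence.

### B.1 Diagram statistics and their variance

For $j\in\mathcal J$, one row gives the tensor

$$T_j=s^{m_j}b_{jm_j}^{-1}\,h_{m_j}(Y/s)\,H_j(X).$$

Since $\mathbb E\,h_m(t+G)=t^m/\sqrt{m!}$, its mean is $u^{\otimes j}$. Moreover,

$$\mathrm{Cov}\big((T_j)_{j\in\mathcal J}\big)\preceq(1+o(1))\bigoplus_j\lambda_j^{-2}\Pi_j. \tag{22}$$

Indeed, replacing $Y/s$ by $G$ makes the second-moment operator exactly this direct sum. Test the replacement error in $T_j$ against a tensor $\Theta$. By Cauchy–Schwarz and Gaussian hypercontractivity, its $L^2$ norm is $O(s^{-1}\lambda_j^{-1}\|\Pi_j\Theta\|)$.

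A *diagram* $H$ has vertices with orders in $\mathcal J$, and $\ell$ numbered roots. A vertex of order $j$ has $j$ half-edges, and a root is a single half-edge. Some half-edges are paired into edges, but two roots are never paired. An unpaired half-edge at a vertex is *open*. Write $v,e,\omega,r$ for the numbers of vertices, edges, open half-edges and paired roots. Then

$$2e=\sum_{i\in H}j_i-\omega+r. \tag{23}$$

A diagram $G$ is *complete* if all its half-edges are paired. Assign distinct rows to its vertices, place the corresponding $T_j$ at each vertex, and contract along edges. Let $\Phi_G$ be the average over assignments. It has mean $u^{\otimes\ell}$, label degree $\sum m_{j_i}$ and total degree at most $\sum(m_{j_i}+j_i)$.

An *embedding* of $H$ in $G$ is an injection of vertices that preserves orders, together with a bijection of half-edges at each vertex. It must fix the roots and send edges to edges. Let $\mathrm{emb}(H,G)$ count embeddings, and let $\mathrm{aut}(H)$ count automorphisms. Given positive $A_j\le(1+\epsilon/3)N_*\lambda_j^2$, put

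$$\mathrm{wt}(H)=D^e\prod_{i\in H}\frac1{j_i!\,A_{j_i}}.$$

**Lemma B.2.** *Let $\Phi=\sum_G\alpha_G\Phi_G$ be a real combination of complete diagrams with at most $L$ vertices. Put $t_H=\sum_G\alpha_G\,\mathrm{emb}(H,G)$. Then $\mathbb E\Phi=t_\varnothing u^{\otimes\ell}$ and*

$$\mathbb E\|\Phi\|^2\le\sum_H\frac{t_H^2\,\mathrm{wt}(H)}{\mathrm{aut}(H)}, \tag{24}$$

*where the sum is over isomorphism classes. The terms with $v\ge1$ and $r=0$ bound $\mathrm{Var}\langle\Phi,u^{\otimes\ell}\rangle$.*

*Proof.* The statistic $\Phi$ is the unbiased U-statistic for a polynomial $\mathcal F$ of the tensors $(T_j)$. Expand each row around its mean. Terms involving different sets of centered rows are orthogonal. Those involving $v$ rows have total second moment

$$\frac{\mathbb E\|\nabla^v\mathcal F[\xi_1,\dots,\xi_v]\|^2}{v!\,(N')_v}.$$

Here the $\xi_i$ are independent centered rows, derivatives are taken at the mean, and $(n)_v$ is a falling factorial. By (22), the numerator is at most

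$$(1+o(1))^v\sum_{j_1,\dots,j_v}\|\partial_{j_1}\cdots\partial_{j_v}\mathcal F\|^2\prod_i\lambda_{j_i}^{-2},$$

where $\partial_j$ differentiates in the symmetric order-$j$ argument.

On each edge, write the identity matrix as $uu^\top+I_\perp$. The derivative becomes $\prod_i(j_i!)^{-1}\sum_Ht_H\mathsf t_H$, with $H$ ranging over diagrams on the $v$ labeled vertices. The tensor $\mathsf t_H$ has $I_\perp$ on each edge and $u$ on each unpaired half-edge.

Two such tensors are orthogonal unless they pair the same set of half-edges. In that case their inner product is $(D-1)$ raised to the number of cycles in the union of the pairings. This is the standard Gram matrix of pairings, also used by Kunisky et al. (2024). Its entries are nonnegative, and its row sums are $(D-1)(D+1)\cdots(D+2e-3)$. Therefore

$$\Big\|\sum_Ht_H\mathsf t_H\Big\|^2\le\sum_Ht_H^2(D+2e)^e .$$

Each isomorphism class has $v!\prod j_i!/\mathrm{aut}(H)$ labelings. Since $e\le pv=o(D)$ and $v=o(N')$, the margin in $A_j$ absorbs all factors $(1+o(1))^v$. This proves (24). Contraction with $u^{\otimes\ell}$ kills the terms with $r>0$. □

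### B.2 The limiting potential

Take $z$ from (6), and put $\rho=\rho_+(z)$ and $K=D\rho^2$. The numbers $N_*z^{m_j}\lambda_j^2\rho^j/K$, weighted by $j$, sum to one. Pass to a subsequence on which they converge to limits $\beta_j$, and let

$$\psi(t)=\sum_j\beta_jt^j .$$

Then $\psi'(1)=1$. Also $\psi''(1)\ge1$, because $V_z''(\rho_+)\le0$. Equation (6) gives $K\ge cL$, so $\rho\ge D^{-1/2}$. Only orders with $\beta_j>0$ are used below. Write $\bar\epsilon=\epsilon/4$.

### B.3 A degenerate barrier: forests

Suppose $\psi''(1)=1$. We use paths and trees, in the manner of Hopkins and Steurer (2017) and Sohn and Wein (2026).

The numbers $\pi_j=j\beta_j$ form a probability vector with $\sum(j-1)\pi_j=1$. Take $A_j=(1+\bar\epsilon)D\beta_j\rho^{2-j}$. If $\pi_2=1$, this choice does not involve $\rho$, and we reset $\rho=D^{-1/2}$. Otherwise $\beta_1>0$, and comparison of orders one and $p$ gives $\rho^{p-1}\le Cs^{-2}$. In both cases $D^{-1/2}\le\rho\le D^{-c}$.

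Let $n=\lceil\log D/\log(1+\bar\epsilon)\rceil$. If $\pi_2=1$, let $G$ consist of $\ell/2$ paths, each with $n$ vertices and a root at both ends. Otherwise attach an independent Galton–Watson tree to each root. A vertex has $j-1$ children with probability $\pi_j$, and each tree is conditioned to have between $n$ and $2n$ vertices. The size of a critical tree with finite positive offspring variance has tail asymptotic to $cn^{-1/2}$. Thus the conditioning event has probability at least $n^{-C}$.

Set $\Phi=\mathbb E_G\Phi_G$. Its degree is $O(\log D)=o(L)$. If $H$ has $\kappa\ge1$ components, then

$$t_H\le n^{C\kappa}\prod_i(j_i-1)!\,\pi_{j_i}.$$

To see this, choose in each component the vertex mapped nearest a root, its upward half-edge, and its depth-first position. Then order the other half-edges at every vertex. These choices determine the embedding. During depth-first exploration, each image is identified before its order is revealed. The required orders therefore appear with unconditioned probability at most $\prod\pi_{j_i}$.

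Each component is a tree, so it has $e-v=r-1$ and $\sum(j_i-2)=\omega+r-2$. Its factor in $t_H^2\mathrm{wt}(H)$ is at most

$$n^CD^{r-1}\rho^{\omega+r-2}(1+\bar\epsilon)^{-v}\prod_i(j_i-1)!\,\pi_{j_i}.$$

Fix $v$, $\omega$ and the component's roots. The last product, divided by the automorphism count, sums to at most $(pv)^{\omega+r}$. Indeed, hang the component from an external half-edge and order the children. The resulting plane tree is determined by its sequence of orders and the positions of its external half-edges, and $\sum\pi_j=1$.

A component without roots has $\omega\ge1$. The total weight $S_0$ of these components is at most $n^C/(D\rho)=o(1)$. Components with $r=1$ and $\omega\ge1$ have total weight at most $n^C$. Every other component is a whole tree or path of $G$. It has $(1+\bar\epsilon)^{-v}\le1/D$, and these components also contribute at most $n^C$.

By the exponential formula, (24) is at most $n^C\mathrm e^{S_0}$, and the variance is at most $\mathrm e^{S_0}-1$. This proves Proposition B.1 when $\psi''(1)=1$.

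### B.4 A nondegenerate barrier: the graph ensemble

Suppose $\psi''(1)>1$. The strictly concave function $t-\psi'(t)$ is positive exactly on an interval $(y,1)$. Here $\psi'(y)=y$ and $\sigma:=1-\psi''(y)>0$. Put $x=1-y$. Since $\rho_-/\rho_+\to y$, equation (6) gives

$$\frac LK\to\kappa_0:=\sum_jm_j\beta_j(1-y^j),\qquad \frac{\Delta(z)}K\to\Delta_0:=\int_y^1(t-\psi'(t))\,dt .$$

Both limits are positive. Hence $K\asymp L$, $\rho\le D^{-c}$ and $z\to\bar z:=\mathrm e^{-\Delta_0/\kappa_0}$. Take $A_j=(1+\bar\epsilon)K\beta_j\bar z^{-m_j}\rho^{-j}$. By (23),

$$\mathrm{wt}(H)=K^{e-v}\rho^{\omega-r}\prod_i\frac{\bar z^{m_{j_i}}}{(1+\bar\epsilon)j_i!\,\beta_{j_i}}. \tag{25}$$

We combine the kernel decomposition of Wright (1977) with the random pairing of Bollobás (1980). A *gadget* is a tree-shaped diagram without roots, whose open half-edges are called *ports*. A *junction* is a gadget with $d\ge3$ ports, all at one vertex, its center. A *connector* is a gadget with two ports. We include the bare connector, an edge with no vertices and two automorphisms.

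Give a gadget type $\tau$ the weight $\mathsf g_\tau=\prod_i(j_i!\beta_{j_i})/\mathrm{aut}(\tau)$. The total weight of trees with one port is the least nonnegative fixed point of $\psi'$, namely $y$. Junctions with $d$ ports therefore have total weight $\psi^{(d)}(y)/d!$. Connectors have total weight $\frac12\sum_{i\ge0}\psi''(y)^i=1/(2\sigma)$.

Consider densities $\nu_\tau$ for which junction ports and connector ports have a common density $\mathsf e$. Let $\mathsf v_j$ be the resulting density of order-$j$ vertices, and define

$$\mathcal S(\nu)=\sum_\tau\nu_\tau\log\frac{\nu_\tau}{\mathrm e\,\mathsf g_\tau}-\mathsf e\log\frac{\mathsf e}{\mathrm e}+\sum_j\mathsf v_j\log\frac{\bar z^{m_j}}{1+\bar\epsilon}.$$

**Lemma B.3.** *There are finitely supported rational densities, with equal port densities and positive density of bare connectors, such that $\mathcal S(\nu)<0$ and $\sum_jm_j\mathsf v_j<\kappa_0$.*

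*Proof.* Start with $\nu_\tau=\mathsf g_\tau x^d$ for junctions with $d$ ports. For connectors take $\nu_\tau=\mathsf g_\tau b^2$, where $b=\sigma x$. Taylor's formula for $\psi'$ at $y$ shows that both port densities equal $\mathsf e=\sigma x^2$. Also

$$\sum_\tau\nu_\tau=\big[\psi(y+x)-\psi(y)-xy\big]+\Big[\frac{b^2}{2\sigma}-\frac{(1-\sigma)x^2}2\Big].$$

The density $\mathsf v_j$ is obtained by applying $\beta_j\partial_{\beta_j}$ at fixed $x,b$. This is legitimate because $\sigma>0$ makes the series converge near $\beta$. The first bracket is stationary in $y$, and the second is stationary in $\sigma$. Thus $\mathsf v_j=\beta_j(1-y^j)$ and $\sum m_j\mathsf v_j=\kappa_0$.

We have $\sum\nu_\tau\log(\nu_\tau/\mathsf g_\tau)=\mathsf e\log(xb)=\mathsf e\log\mathsf e$ and $\mathsf e-\sum\nu_\tau=\Delta_0$. Since $\kappa_0\log\bar z=-\Delta_0$,

$$\mathcal S(\nu)=-\log(1+\bar\epsilon)\sum_j\mathsf v_j<0 .$$

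All these sums converge absolutely. Keep a large finite set of types, rescale the connectors to balance the ports, and shrink all densities slightly. A balanced rational approximation preserves both strict inequalities. □

Let $\mathsf d$ be a common denominator of these densities. For an integer $k$, take $k\mathsf d\nu_\tau$ copies of each type. Fix $j_0\ge3$ with $\beta_{j_0}>0$. Add $\ell$ *root junctions*, each a single order-$j_0$ vertex paired with one root and having $j_0-1$ ports. Add also $\ell(j_0-1)/2$ bare connectors.

The numbers $n_\tau(k)$ of copies and $\mathsf E(k)$ of junction ports are affine in $k$, with positive slopes. Join junction ports to connector ports by a uniform bijection. Call the result $\mathbf G_k$, and put $t_H(k)=\mathbb E\,\mathrm{emb}(H,\mathbf G_k)$.

The gadgets can be recovered from any outcome $G$. After leaves are repeatedly deleted, the centers are the vertices that retain at least three half-edges, counting edges to roots. Every isomorphism between outcomes therefore permutes gadgets of the same type, and

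$$t_G(k)=\frac{((j_0-1)!)^\ell}{\mathsf E!}\prod_\tau n_\tau!\,\mathrm{aut}(\tau)^{n_\tau}.$$

This value is the same for all outcomes. Also $e-v=\mathsf E-\sum n_\tau+O(1)$ for $G$. For $k\asymp K$, equation (25) and Stirling's formula give

$$\log\big(t_G(k)\mathrm{wt}(G)\big)=K\,\mathcal S(k\mathsf d\nu/K)+O(\log D).$$

Put $k_0=\lfloor K/\mathsf d\rfloor$. By Lemma B.3, there is $\eta_0>0$ such that, for $(1-\eta_0)k_0\le k\le k_0$, the label degree of $\Phi_G$ is at most $(1-c)L$ and

$$t_G(k)\,\mathrm{wt}(G)\le\mathrm e^{-cK}. \tag{26}$$

We call these integers $k$ *admissible*.

### B.5 Subdiagram counts

**Lemma B.4.** *Let $H$ have $v\ge1$ vertices.*

*(a) For large $k$, the count $t_H(k)$ is a rational function with denominator dividing $(\mathsf E(k))_{2pv}$. This formula holds for integers $k\ge C_1v$, and $|t_H(k)|\le C^v|k|^{v-e}$ for complex $|k|\ge C_1v$.*

*(b) If $H$ embeds in an outcome, then $e-v\ge cv-C\omega$ and $\omega-r\ge v-e$.*

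*(c) The sum of $1/\mathrm{aut}(H)$ over diagrams with given $v,e$ is at most $C^vv^{e-v}$.*

*Proof.* (a) Place the vertices and half-edges of $H$ in gadget copies. Each edge is internal to a gadget, joins a junction to a connector, or passes through a bare connector. In the last case, choose also that connector and its orientation. The three cases prescribe zero, one and two values of the random bijection.

Group placements that differ only by renaming copies of the same type. A group using $a_\tau$ copies of type $\tau$ and prescribing $b\le2pv$ values contributes

$$\prod_\tau(n_\tau(k))_{a_\tau}\big/(\mathsf E(k))_b .$$

This proves rationality. For $|k|\ge C_1v$, the contribution has modulus at most $C^v|k|^{a-b}$, where $a=\sum a_\tau$.

There are at most $C^v$ choices of gadget types, positions within gadgets and kinds of edges. The internal edges divide $H$ into subtrees. Let $a'$ count these subtrees and the bare connectors used, omitting root junctions. Counting edges gives $a'-b\le v-e$. These $a'$ objects can be grouped into $a$ copies in at most $2^{a'}(a')^{a'-a}$ ways. Since $a'\le Cv\le|k|$, the stated bound follows.

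(b) Call a gadget *full* if all its vertices lie in $H$ and have no open half-edge there. At most $\omega$ gadgets meet $H$ without being full. Let $n_f$ count full junctions. Every full connector with a vertex is adjacent to a junction that meets $H$, so $v\le C(n_f+\omega)$. The sum of $j_i-2$ is at least one on a full junction and is zero on a full connector. By (23), $2(e-v)\ge n_f-C\omega$. This gives the first inequality.

Each component of $H$ has $e\ge v+r-1$, with equality only for a tree. Such a tree has an open half-edge, because every junction has at least two ports and so every component of an outcome contains a cycle. Thus $\omega+e\ge v+r$ in each component.

(c) There are at most $C^vv^e$ diagrams on $v$ labeled vertices. Divide by $v!$. □

Given $\epsilon_1,\eta_1>0$, call an outcome *bad* if its vertices split into two sets, each of size at least $\epsilon_1K$, joined by at most $\eta_1K$ edges. Otherwise call it *good*.

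**Lemma B.5.** *For each $\epsilon_1>0$ there are $\eta_1\in(0,\epsilon_1)$ and $c_1>0$ such that $\mathbb P(\mathbf G_k\text{ is bad})\le\mathrm e^{-c_1K}$ for admissible $k$.*

*Proof.* Divide the junctions according to the side containing their centers. At most $\eta_1K$ connectors cross this division. Gadgets have bounded size, so for small $\eta_1$ one side holds a fraction $\alpha\in[c\epsilon_1,1-c\epsilon_1]$ of the junction ports.

The connectors induce a uniform pairing of those ports. Let $\mathcal H$ be binary entropy. By Stirling's formula, a given division has so few crossings with probability at most

$$\exp\big(-\mathsf E\mathcal H(\alpha)/2+CK\eta_1\log(1/\eta_1)\big).$$

All but $\ell$ junctions have at least three ports. Grouping them by their number of ports and using concavity of $\mathcal H$ shows that at most $K^C\exp(\mathsf E\mathcal H(\alpha)/3)$ divisions have port fraction $\alpha$. A union bound finishes the proof for small $\eta_1$. □

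### B.6 Cancellation across graph sizes

We now apply a form of Richardson extrapolation. Choose $\epsilon_1$ small, then $\eta_1,c_1$ from Lemma B.5, and finally $\epsilon_2$ much smaller than these. The constants $c,C$ below do not depend on these choices. Put $v_0=\lfloor\epsilon_2K\rfloor$ and $n_0=(2p+1)v_0$.

Take $n_0+1$ equally spaced admissible integers, with spacing at least $\eta_0k_0/(2n_0)$. Let $\mathsf L_k$ be their Lagrange basis polynomials, and put $\mathsf Q(k)=(\mathsf E(k))_{2pv_0}$. Define

$$w_k=\frac{\mathsf Q(k)}{2\pi\mathrm i}\oint_{|\zeta|=k_0}\frac{\mathsf L_k(\zeta)}{\mathsf Q(\zeta)}\frac{d\zeta}\zeta,\qquad \Phi=\sum_kw_k\,\mathbb E\big[\Phi_{\mathbf G_k}\mathbf 1_{\{\mathbf G_k\text{ good}\}}\big].$$

The last expectation is over the diagram. The weights are real by conjugation symmetry. On the contour, $|\mathsf L_k|\le(8\mathrm e/\eta_0)^{n_0}$ and $|\mathsf Q(k)/\mathsf Q(\zeta)|\le C^{v_0}$. Hence

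$$\sum_k|w_k|\le C^{v_0}. \tag{27}$$

We bound (24) in three ranges of $v$. We use the identity

$$\sum_H\frac{\mathrm{emb}(H,G)}{\mathrm{aut}(H)}\varphi(H)=\sum_{H\subseteq G}\varphi(H), \tag{28}$$

where a subdiagram is a set of vertices with some of the edges among them and the roots.

**The range $v\le v_0$.** First omit the indicator of goodness. By Lemma B.4(a), $\mathsf Q\,t_H$ is a polynomial of degree at most $n_0$. Interpolation shows that $\widehat t_H:=\sum_kw_kt_H(k)$ is the mean of $t_H$ over the contour. In particular $\widehat t_\varnothing=1$.

If $e>v$, sending the radius to infinity gives $\widehat t_H=0$. Otherwise, shrinking it to $C_1v$ gives $|\widehat t_H|\le C^vv^{v-e}$. In this case Lemma B.4(b) gives $\omega\ge\max\{r,cv\}$. By (25) and Lemma B.4(c), the diagrams with given $v\ge1$ and $e,\omega,r$ contribute at most

$$C^v(v/K)^{v-e}\rho^{\omega-r}\le C^v\rho^{\max\{0,\,cv-r\}}.$$

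Their total is $O(1)$, and the total with $r=0$ is $o(1)$.

To restore the indicator, let $t_H^{\rm bad}(k)\le t_H(k)$ be the contribution of bad outcomes. We have $t_H(k)\mathrm{wt}(H)\le C^v\rho^{-\ell}$. By (28),

$$\sum_{H:\,v\le v_0}\frac{t_H^{\rm bad}(k)^2\,\mathrm{wt}(H)}{\mathrm{aut}(H)}\le\mathrm e^{-c_1K}\rho^{-\ell}\sum_{v\le v_0}\frac{(CK)^v}{v!}.$$

For small $\epsilon_2$, this remains exponentially small after multiplication by the square of (27). The triangle inequality preserves both preceding bounds, and $t_\varnothing\to1$.

**The range $v_0<v\le\epsilon_1K$.** Restricting to good outcomes only decreases each $t_H(k)$. By (25), (27) and Lemma B.4, the contribution with given $v,e,\omega,r$ is at most

$$C^v(v/K)^{e-v}\rho^{\omega-\ell}\le(C\epsilon_1^c)^v(\epsilon_2^{-C}\rho)^\omega\rho^{-\ell}.$$

For small $\epsilon_1$ and large $D$, these terms sum to at most $D^C2^{-v_0}=o(1)$.

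**The range $v>\epsilon_1K$.** By (27) and (28), it suffices to prove

$$\sum_{H\subseteq G:\ v>\epsilon_1K}t_H(k)\,\mathrm{wt}(H)\le\mathrm e^{-cK} \tag{29}$$

for every good outcome $G$ of $\mathbf G_k$. Suppose $H$ omits $v'$ vertices and $e'$ edges of $G$, with $v_j'$ omitted vertices of order $j$.

Label the omitted vertices and their half-edges. Every embedding of $H$ in an outcome extends in $\prod_jv_j'!\,(j!)^{v_j'}$ ways to an isomorphism from a completion of $H$. There are at most $(2e'-1)!!$ completions, and each has expected embedding count zero or $t_G(k)$. Equations (25) and (26) give

$$t_H(k)\,\mathrm{wt}(H)\le\mathrm e^{-cK}C^{e'}\frac{(CK)^{v'}}{v'!}\rho^\omega .$$

At most $(CK)^{v'+e'}/(v'!\,e'!)$ subdiagrams have the given $v',e'$. The terms with $\omega>\eta_1K$ thus sum to at most $\mathrm e^{CK}\rho^{\eta_1K}$, which is smaller than any fixed exponential in $K$.

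If $\omega\le\eta_1K$, goodness forces $v'<\epsilon_1K$, and then $e'\le C\epsilon_1K$. These terms sum to at most $\exp(-cK+CK\epsilon_1\log(1/\epsilon_1))$. This proves (29) for small $\epsilon_1$.

Lemma B.2 now gives $\mathbb E\|\Phi\|^2=O(1)$ and the required mean and variance. This completes the proof of Proposition B.1. □

### B.7 Tensor output and expected risk

*Proof of (5).* It suffices to find, inside every subsequence, a further subsequence with vanishing risk. For each $q$ with $c_q\ne0$, take $\Phi^{(q)}$ from Proposition B.1 with $\ell=q(q-1)$.

Divide the unused rows into $P$ blocks of size at least $cN_*$. On block $i\le q$, average $YH_q(X)/c_q$ and flatten it to a $D\times D^{q-1}$ matrix $S_i$. Its mean is $u\bar u^\top$, where $\bar u=u^{\otimes(q-1)}$. The argument for (22) bounds its covariance by $(Cs^2/N_*)I$. By Lemma 3.1(c),

$$\mathbb ES_i^\top S_i\preceq\bar u\bar u^\top+D^{-c}I .$$

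Put $\widehat T_q=(S_1\otimes\cdots\otimes S_q)\Phi^{(q)}$. Independence gives $\mathbb E\langle\widehat T_q,u^{\otimes q}\rangle\to1$ and

$$\mathbb E\|\widehat T_q\|^2\le\mathbb E\langle\Phi^{(q)},u^{\otimes\ell}\rangle^2+CD^{-c}\,\mathbb E\|\Phi^{(q)}\|^2=1+o(1).$$

Hence $\mathbb E\|\widehat T_q-u^{\otimes q}\|^2\to0$. The predictor

$$\widehat f(x)=\sum_qc_q\langle\widehat T_q,H_q(x)\rangle$$

has risk at most $\sum_qc_q^2\,\mathbb E\|\widehat T_q-u^{\otimes q}\|^2\to0$. This last step adds only a constant to each degree. For large $D$, the label degree is at most $L$ and the total degree is at most $(p+1)L$. Together with Appendix A, this proves Theorem 2.1. □
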